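\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Strong Group-Fairness under Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sreedurga, Sadhukhan, Roy and Narahari proposed two ways for a random social choice rule on the single-peaked domain to be fair to disjoint groups of agents. Each group holds a quota and is represented by an interval of alternatives. Weak fairness gives the quota to the interval as a whole, and strong fairness gives it to a single alternative in the interval. We ask by what factor the quotas must be cut to pass from the first notion to the second, among unanimous, strategy-proof and group-wise anonymous rules. If the lengths of the intervals differ by a factor of at most $\rho$, the worst-case answer is $(1+o(1))\log_2\rho$. The upper bound holds for every method of choosing representatives allowed in their model, whatever the quotas and the numbers of agents, groups and alternatives. When the groups are single agents, strategy-proofness itself costs strong fairness a factor of at most $4$. If, in addition, every agent is represented by her top $\kappa$ alternatives for a common $\kappa$, the supremum of this cost is exactly $e/(e-1)$. In that case we also give a closed-form necessary and sufficient condition for a strongly fair, unanimous and strategy-proof rule to exist, provided the number of alternatives leaves a large enough remainder modulo $\kappa$.
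\end{abstract}

\section{Introduction}\label{sec:intro}
A random social choice rule turns the rankings of agents into a lottery over alternatives. The lottery can also be read as the division of a budget among projects. Under this reading, a promise to a group can take two forms. The planner may promise that a certain amount will be spent on the projects the group likes, or that one of those projects will receive that amount. The second promise is the relevant one when a thinly funded project is of no use. This paper determines how much more it costs.

\medskip\noindent\textbf{Single-Peaked Domain}. With unrestricted preferences over three or more alternatives, unanimity and strategy-proofness leave only random dictatorships \cite{gibbard}. Single-peaked preferences on a line allow much more. The deterministic rules with these properties are Moulin's min-max rules \cite{moulin}. The random ones are the probabilistic fixed ballot rules of Ehlers, Peters and Storcken \cite{eps}, and they are mixtures of min-max rules \cite{prss,pu}.

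\medskip\noindent\textbf{Fairness in Random Social Choice}. Fairness axioms for lotteries usually bound a total probability or an expectation. Examples are fair welfare share \cite{bms}, the guarantees over ranks of Bogomolnaia, Holzman and Moulin \cite{bhm}, and proportionality in randomized facility location \cite{alsw}.

Our starting point, and the closest earlier work, is the paper of Sreedurga, Sadhukhan, Roy and Narahari \cite{ssrn}. There the agents are partitioned into groups. Group $q$ has a quota $\eta_q$ and a function $\psi_q$ that selects $\kappa_q$ consecutive alternatives to represent it. \emph{Weak fairness} asks that these alternatives have total probability at least $\eta_q$. \emph{Strong fairness} asks that one of them have probability at least $\eta_q$. Unlike the axioms above, it is not preserved by mixing rules.

The characterizations in \cite{ssrn} test whether a given rule is fair. For the existence of a strongly fair rule, that paper lists three sufficient conditions. It does not compare the quotas attainable under the two notions. The only general comparison we know is the pigeonhole bound, which loses a factor of $\max_q\kappa_q$. The following example shows that incentives enter the question.

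\begin{example}\label{eg:intro}
There are five alternatives $a_1\prec\dots\prec a_5$ and three agents, each represented by her two best alternatives. The quotas are $(\frac23,\frac13,\frac13)$. Every profile has a strongly fair lottery supported on $\{a_2,a_4\}$, and some unanimous and strategy-proof rule is weakly fair (Proposition~\ref{prop:bench}).

Now let agents $1,2,3$ have peaks $a_3,a_1,a_5$. Agents $2$ and $3$ leave at most $\frac13$ for $a_3$. So strong fairness gives $\frac23$ to whichever of $a_2$ and $a_4$ agent $1$ ranks second. A unanimous and strategy-proof rule sees only the peaks, and therefore cannot be strongly fair.
\end{example}

\noindent\textbf{Contributions}. Call a rule \emph{admissible} if it is unanimous, strategy-proof and group-wise anonymous, and let $\rho=\max_q\kappa_q/\min_q\kappa_q$. Our first contribution is a converse to the fact that strong fairness implies weak fairness. If an admissible rule is weakly fair for some quotas, then another admissible rule is strongly fair for those quotas divided by
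\[
\log_2\rho+5\sqrt{\log_2\rho}+24 .
\]
This holds for every representation scenario that is compliant in the sense of \cite{ssrn} (Theorem~\ref{thm:upper}). A divisor of $\log_2\rho-1$ is not always enough (Theorem~\ref{thm:lower}). Long intervals are thus not costly in themselves. A large loss requires intervals of very different lengths.

Our second contribution is a formula for the best strongly fair scaling of any quota vector, accurate within a factor of $4$ (Theorem~\ref{thm:four}). For singleton groups, it shows that strategy-proofness costs a factor of at most $4$.

Our third contribution concerns $n$ singleton groups with quotas $\eta_1\ge\dots\ge\eta_n$, each represented by her top $\kappa$ of the $m$ alternatives. Let $h=\lfloor m/\kappa\rfloor$ and $\eta_{n+1}=0$. If $m\ge h(\kappa-1)+n$, then a strongly fair admissible rule exists exactly when
\[
\eta_1+\dots+\eta_k+h\,\eta_{k+1}\le1\quad\text{for some }k\in\{0,\dots,n\}
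\]
(Theorem~\ref{thm:exact}). Over all such instances with a given $h$, whether or not they meet the condition on $m$, the largest cost of strategy-proofness is exactly $1/(1-(1-1/h)^h)$ (Theorem~\ref{thm:e}). This increases to $e/(e-1)$.

\medskip\noindent\textbf{Related Techniques}. At a single profile, finding the cheapest strongly fair allocation is the problem of aggregation with deadlines on a path. Bienkowski et al.\ \cite{agg} solve its online version with ratio $4$, and our factor $4$ comes from the doubling that is standard in that area. Their bounds do not transfer directly. An online algorithm may use the whole past, whereas an admissible rule may use only counts of peaks, and must be monotone in them.

We borrow several other classical ideas. Weak fairness is handled by a longest-chain potential, as in Mirsky's theorem \cite{mirsky}. We split a rule into deterministic ones \cite{prss,pu} and weight them like the marks on a ruler, a pattern also used to hit intervals online \cite{es}. Lemma~\ref{lem:merge} is a shifting argument \cite{hm}, and Theorem~\ref{thm:lower} rests on the path-length bound for binary trees \cite{knuth}. The geometric sequence in Theorem~\ref{thm:e} is familiar from rent-or-buy problems \cite{kmmo}.

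\medskip\noindent\textbf{Outline}. Section~\ref{sec:prelims} recalls the model, and Section~\ref{sec:chains} develops the tools. Section~\ref{sec:poc} compares weak and strong fairness. Section~\ref{sec:four} gives the formula within a factor of $4$, and Section~\ref{sec:single} treats singleton groups with a common range. Two proofs are completed in the appendix.

\section{Preliminaries}\label{sec:prelims}
The agents are $N=\{1,\dots,n\}$, with $n\ge2$. The alternatives are $a_1\prec\dots\prec a_m$. We identify $a_t$ with $t$, and intervals of alternatives are intervals of integers.

\subsection{Preferences and Social Choice Functions}
A strict preference is \emph{single-peaked} if, for every $k$, its $k$ best alternatives form an interval. Its best alternative is its \emph{peak}. Let $\D$ be the set of all these preferences. For every interval $I$ and every $t\in I$, some preference in $\D$ has peak $t$ and has $I$ as the set of its $|I|$ best alternatives.

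A \emph{random social choice function} (RSCF) $\varphi$ assigns to each profile $P\in\D^n$ a lottery $(\varphi_t(P))_{t\in[1,m]}$. It is \emph{unanimous} if a common peak of all agents gets probability $1$. It is \emph{strategy-proof} if, for every $k$, no agent can raise the probability of her $k$ best alternatives by misreporting.

The agents are partitioned into nonempty groups $N_q$, $q\in G$. An RSCF is \emph{group-wise anonymous} if it is invariant under permutations of the preferences inside each group. It is \emph{admissible} if it has all three properties.

\subsection{Fairness for Groups of Agents}
Group $q$ has a \emph{range} $\kappa_q\in[1,m]$, a \emph{quota} $\eta_q>0$, and a \emph{representative function} $\psi_q$ defined on $\D^{|N_q|}$. As in \cite{ssrn}, the scenario $\psi_G$ is always \emph{compliant}. This means that $\psi_q(Q)$ is an interval of $\kappa_q$ alternatives, at least one of which lies weakly between the leftmost and the rightmost peak of $Q$. An \emph{instance} consists of all these data. We write $\kappa_{\min}$, $\kappa_{\max}$ and $\eta_{\max}$ for the extreme values, and $\rho=\kappa_{\max}/\kappa_{\min}$.

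\begin{definition}[\cite{ssrn}]
An RSCF $\varphi$ is \textbf{weakly fair} for $\eta_G$ if $\sum_{t\in\psi_q(P_{N_q})}\varphi_t(P)\ge\eta_q$ for all $P$ and $q$. It is \textbf{strongly fair} for $\eta_G$ if $\max_{t\in\psi_q(P_{N_q})}\varphi_t(P)\ge\eta_q$ for all $P$ and $q$.
\end{definition}

\begin{definition}
The \textbf{weak budget} $b_w$ of an instance is the least $b>0$ such that some admissible RSCF is weakly fair for $\eta_G/b$. The \textbf{strong budget} $b_s$ is defined in the same way with strong fairness. The \textbf{unconstrained strong budget} $b_s^0$ is defined like $b_s$, but with all RSCFs allowed.
\end{definition}

The budgets are finite by the constructions below, and the minima are attained by compactness. The quotas $\eta_G$ can be met exactly when the relevant budget is at most $1$. We call $b_s/b_w$ the \emph{price of concentration} and $b_s/b_s^0$ the \emph{price of strategy-proofness}. Both are at least $1$.

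\subsection{Admissible RSCFs}
Let $\Gamma=\prod_{q\in G}\{0,\dots,|N_q|\}$, ordered coordinatewise, with least element $\underline\gamma$ and greatest element $\overline\gamma$. For $t\in[0,m]$, the vector $\alpha(t;P)\in\Gamma$ counts the members of each group whose peaks are at most $t$.

\begin{definition}
A \textbf{table} of \textbf{mass} $b$ is a function $F:\Gamma\times[0,m]\to\mathbb R$, nondecreasing in both arguments, with $F(\cdot,0)=0$ and $F(\cdot,m)=b$. At a profile $P$, it gives alternative $t$ the \textbf{weight}
\[
F_t(P)=F(\alpha(t;P),t)-F(\alpha(t-1;P),t-1).
\]
\end{definition}

The weights are nonnegative and sum to $b$. Tables can be added and multiplied by positive numbers, and masses and weights behave linearly. For example, $F(\gamma,t)=\one[t\ge a]$ always puts weight $1$ on the alternative $a$. We call it the \emph{constant table} at $a$.

The only result that we use without proof is the characterization by probabilistic fixed group ballot rules. Our $F(\gamma,t)$ is written $\beta_\gamma([a_1,a_t])$ there.

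\begin{lemma}[{\cite[Section 4.1]{ssrn}, building on \cite{eps}}]\label{lem:char}
An RSCF $\varphi$ is admissible if and only if $\varphi_t(P)=F_t(P)$ for all $t$ and $P$, where $F$ is a table of mass $1$ with $F(\underline\gamma,t)=0$ and $F(\overline\gamma,t)=1$ for $1\le t<m$.
\end{lemma}

\section{Claims of Groups of Agents}\label{sec:chains}
We split each fairness requirement into pieces that can be served by different tables.

\begin{definition}
A \textbf{claim} is a pair $c=(q,Q)$ with $q\in G$ and $Q\in\D^{|N_q|}$. Its quota is $\eta_c=\eta_q$, and its \textbf{window} is $I_c=[x_c,y_c]=\psi_q(Q)$. We write $z_c(t)$ for the number of agents in $Q$ with peak at most $t$.

A table $F$ \textbf{weakly honors} $c$ if $\sum_{t\in I_c}F_t(P)\ge\eta_c$ whenever $P_{N_q}=Q$. It \textbf{strongly honors} $c$ if $\max_{t\in I_c}F_t(P)\ge\eta_c$ whenever $P_{N_q}=Q$.
\end{definition}

A sum of tables honors, in either sense, every claim that one of the summands honors. The next lemma lets us ignore unanimity.

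\begin{lemma}\label{lem:tables}
The budget $b_w$ (respectively $b_s$) is the least mass of a table that weakly (respectively strongly) honors all claims.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:char}, an admissible RSCF that is fair for $\eta_G/b$ gives such a table after multiplication by $b$.

Conversely, let $F$ be such a table, of mass $b$. For $1\le t<m$, reset $F(\underline\gamma,t)$ to $0$ and $F(\overline\gamma,t)$ to $b$. The result is again a table. At a profile with extreme peaks $\ell\le r$, the change moves all weight left of $\ell$ to $\ell$, and all weight right of $r$ to $r$. By compliance, every window at this profile meets $[\ell,r]$, so no weight leaves it. Hence neither its total weight nor its largest weight decreases. Now divide by $b$ and apply Lemma~\ref{lem:char}.
\end{proof}

\begin{definition}
A \textbf{chain} is a set of claims with pairwise disjoint windows such that $z_c(y_c)\le z_{c'}(x_{c'}-1)$ whenever $c,c'$ belong to the same group and $I_c$ is to the left of $I_{c'}$. For a set $E$ of claims, $W(E)$ is the largest total quota of a chain in $E$, and $\chi(E)$ is the largest size of a chain in $E$.
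\end{definition}

A subset of a chain is a chain. A singleton group has at most one claim in any chain: its window contains its peak, so $z_c(x_c-1)=0$ and $z_c(y_c)=1$. A larger group may have several.

\begin{example}
Let $m=3$, and let a group of four agents be represented by its most frequent peak. The peaks $(1,1,2,3)$ give a claim $c$ with window $\{1\}$. The peaks $(1,2,3,3)$ give a claim $c'$ with window $\{3\}$. Since $z_c(1)=2=z_{c'}(2)$, these claims form a chain, although they never arise at the same profile.
\end{example}

A table must nevertheless pay for all the claims of a chain at once.

\begin{lemma}\label{lem:splice}
Let $C_1,\dots,C_r$ be chains, no two of which contain claims of the same group. There is a profile $P$ such that
\[
F_t(P)\ge F_t(Q,P_{N\setminus N_q})
\]
for every table $F$, every claim $c=(q,Q)\in C_1\cup\dots\cup C_r$, and every $t\in I_c$.
\end{lemma}
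\begin{proof}
For each group, we join the parts of the functions $z_c$ that belong to its windows into one nondecreasing function. The details are in Appendix~\ref{app:splice}.
\end{proof}

\begin{lemma}\label{lem:weak}
Every set $E$ of claims is weakly honored by a table of mass $W(E)$, which is integer-valued if the quotas are integers. Moreover, $W(E)\le b_w$, with equality when $E$ is the set of all claims.
\end{lemma}
\begin{proof}
Say that a chain in $E$ \emph{fits} $(\gamma,t)$ if each of its claims $c=(q,Q)$ has $y_c\le t$ and $z_c(y_c)\le\gamma_q$. For $t<m$, let $F(\gamma,t)$ be the largest total quota of a chain that fits $(\gamma,t)$. Let $F(\gamma,m)=W(E)$. This is a table.

Let $c=(q,Q)\in E$ and $P_{N_q}=Q$. Adding $c$ to a chain that fits $(\alpha(x_c-1;P),x_c-1)$ gives a chain that fits $(\alpha(y_c;P),y_c)$. Hence
\[
\sum_{t\in I_c}F_t(P)=F(\alpha(y_c;P),y_c)-F(\alpha(x_c-1;P),x_c-1)\ge\eta_c .
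\]

Next, take any table that weakly honors all claims, and apply Lemma~\ref{lem:splice} to a single chain. At the resulting profile, the windows of the chain are disjoint and each has weight at least its quota. So the mass is at least the total quota of the chain. The remaining assertions follow from Lemma~\ref{lem:tables}.
\end{proof}

\section{Price of Concentration (PoC)}\label{sec:poc}
One cannot simply take a weakly fair rule and gather the probability in each window onto one alternative. The windows overlap, and the new rule need not be strategy-proof. We instead break a weakly fair table into deterministic tables and give these new coefficients.

\subsection{PoC: Comparable Quotas}

\begin{lemma}\label{lem:ruler}
Let $E$ be a set of claims.
\begin{enumerate}[(i)]
\item If all quotas in $E$ are at most $\theta$, then some table of mass $\theta\chi(E)$ strongly honors $E$.
\item Let $\delta>0$ and let $B\ge1$ be an integer. If $\delta\le\eta_c<2^B\delta$ for all $c\in E$, then some table of mass at most $(B+1)W(E)$ strongly honors $E$.
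\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Lemma~\ref{lem:weak} with every quota replaced by $1$. The weights in a window are integers with sum at least $1$, so one of them is at least $1$. Multiply the table by $\theta$.

(ii) Let $F$ be the table of Lemma~\ref{lem:weak}, of mass $W=W(E)$. For $0<u\le W$, the function $F^u=\one[F\ge u]$ is a table of mass $1$. At a profile $P$, it puts all its weight on the least $t$ with $F(\alpha(t;P),t)\ge u$. This alternative lies in $I_c$ exactly when
\begin{equation}\label{eq:quantile}
F(\alpha(x_c-1;P),x_c-1)<u\le F(\alpha(y_c;P),y_c).
\end{equation}
For $0\le j<B$, let $U_j$ be the set of positive multiples of $2^j\delta$ that are at most $W$. Define
\[
\widehat F=\delta\sum_{u\in U_0}F^u+\sum_{j=0}^{B-1}2^j\delta\sum_{u\in U_j}F^u .
\]
Since $2^j\delta|U_j|\le W$, the mass of $\widehat F$ is at most $(B+1)W$. The sets $U_j$ are nested, so for $u\in U_j$ the total coefficient of $F^u$ is at least $\delta+\sum_{i=0}^j2^i\delta=2^{j+1}\delta$.

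Let $c=(q,Q)\in E$ and $P_{N_q}=Q$, and choose $j$ with $2^j\delta\le\eta_c<2^{j+1}\delta$. Because $F$ weakly honors $c$, the solutions $u$ of \eqref{eq:quantile} form a half-open real interval of length at least $2^j\delta$. It contains some $u\in U_j$. The alternative selected by $F^u$ lies in $I_c$, and $\widehat F$ gives it weight at least $2^{j+1}\delta>\eta_c$.
\end{proof}

\begin{observation}
Let $\chi$ be the largest size of any chain. Part (i) gives $b_s\le\eta_{\max}\chi$, so $b_s=b_w$ when all quotas are equal. We always have $\chi\le\lfloor m/\kappa_{\min}\rfloor$. If every window contains a peak of its group, then $z_c(y_c)>z_c(x_c-1)$ for all $c$, and so $\chi\le n$. Hence each of the three sufficient conditions in \cite[Section 7]{ssrn} implies $\eta_{\max}\chi\le1$.
\end{observation}

\subsection{PoC: Arbitrary Quotas}
Lemma~\ref{lem:ruler} loses the logarithm of the spread of the quotas, which can be arbitrarily large even when $\rho=1$. The next lemma replaces the spread of the quotas by the spread of the ranges.

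\begin{lemma}\label{lem:merge}
Let $B\ge1$ and $M\ge2+(\log_2\rho)/B$ be integers. For $k\in\mathbb Z$, let $E_k$ be the set of claims with $2^{kB}\le\eta_c<2^{(k+1)B}$. Then
\[
\sum_{k}W(E_k)\le M\,(1+6\cdot2^{-B})\,b_w .
\]
\end{lemma}
\begin{proof}
Take a heaviest chain in each $E_k$, with $k$ in one residue class modulo $M$. These chains belong to different groups, so only overlapping windows prevent their union from being a chain. We resolve each overlap in favor of the larger quota. A window displaces at most $3\rho$ claims of any other chain, and their quotas are smaller by a factor of at least $2^B\rho$, so little is lost. The details are in Appendix~\ref{app:merge}.
\end{proof}

\begin{theorem}\label{thm:upper}
Every instance satisfies
\[
b_s\le\bigl(\log_2\rho+5\sqrt{\log_2\rho}+24\bigr)\,b_w .
\]
\end{theorem}
\begin{proof}
Put $\lambda=\log_2\rho$, $B=\max\{1,\lceil\sqrt\lambda\,\rceil\}$ and $M=B+2$. Apply Lemma~\ref{lem:ruler}(ii) to each nonempty $E_k$ and add the tables. By Lemmas~\ref{lem:tables} and~\ref{lem:merge},
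\[
b_s\le(B+1)\sum_kW(E_k)\le(B+1)(B+2)(1+6\cdot2^{-B})\,b_w .
\]
We have $(B+1)(B+2)\le3\cdot2^B$ for every integer $B\ge1$, and $B\le\sqrt\lambda+1$. So the factor is at most $(\sqrt\lambda+2)(\sqrt\lambda+3)+18=\lambda+5\sqrt\lambda+24$.
\end{proof}

For equal ranges, a direct argument gives a better constant.

\begin{proposition}\label{prop:three}
If $\rho=1$, then $b_s\le3b_w$.
\end{proposition}
\begin{proof}
Process the groups in nonincreasing order of quota. Let $E^q$ be the set of claims of $q$ whose windows avoid all windows chosen for earlier groups, and choose a largest chain $C^q$ in $E^q$. The union $C$ of the chosen chains is a chain, so its total quota is at most $b_w$.

By Lemma~\ref{lem:ruler}(i), each $E^q$ is strongly honored by a table of mass $\eta_q|C^q|$. Add these tables. For each $c\in C$, also add $\eta_c$ times the constant tables at $x_c$ and at $y_c$. The total mass is at most $3b_w$. The window of a claim of $q$ outside $E^q$ meets $I_c$ for some $c\in C$ with $\eta_c\ge\eta_q$. The two windows have the same length, so the first contains $x_c$ or $y_c$.
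\end{proof}

\subsection{PoC: Lower Bound}
The leading term of Theorem~\ref{thm:upper} cannot be improved, even if the strongly fair rule is allowed to be manipulable.

\begin{theorem}\label{thm:lower}
For every integer $\rho\ge2$, there is an instance with $\kappa_{\max}/\kappa_{\min}=\rho$ such that $b_w=1$ and $b_s\ge b_s^0>\log_2\rho-1$. Its groups are singletons, and agent $i$ is represented by her top $\kappa_i$ alternatives.
\end{theorem}
\begin{proof}
Let $m=\rho$. For each nonempty interval $I$, create an agent with range $|I|$ and quota $|I|/m$. The windows of a chain are disjoint, so its total quota is at most $1$. One agent has quota $1$. Hence $b_w=1$.

Consider a profile at which each agent's window is her own interval. Take a lottery that is strongly fair there for $\eta_G/b$, and multiply it by $mb$. The resulting vector $p\ge0$ satisfies $\max_{t\in I}p_t\ge|I|$ for every nonempty interval $I$. We show by induction that every interval $J$ of size $\ell$ satisfies
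\[
\sum_{t\in J}p_t\ge f(\ell):=(\ell+1)\log_2(\ell+1)-\ell .
\]
This is clear for $\ell=0$. Otherwise, remove from $J$ an alternative with $p_t\ge\ell$. This leaves two intervals, possibly empty, of sizes $\ell_1+\ell_2=\ell-1$. By the convexity of $x\log_2x$,
\[
\sum_{t\in J}p_t\ge\ell+f(\ell_1)+f(\ell_2)\ge\ell+(\ell+1)\log_2\frac{\ell+1}{2}-(\ell-1)=f(\ell).
\]
Taking $J=[1,m]$ gives $mb\ge f(m)>m(\log_2m-1)$.
\end{proof}

\section{Approximate Characterization of the Strong Budget}\label{sec:four}
Theorems~\ref{thm:upper} and~\ref{thm:lower} concern the worst case. We now estimate $b_s$ on each instance. The weak budget is the total quota of one chain. The strong budget, up to a constant factor, pays for a separate chain at every scale of quotas.

\begin{theorem}\label{thm:four}
For $j\in\mathbb Z$, let $\chi_j$ be the largest size of a chain whose claims all satisfy $2^{j-1}<\eta_c\le2^j$, and let $T=\sum_j2^j\chi_j$. Every instance satisfies $T/4\le b_s\le T$. If all groups are singletons, then also $T/4\le b_s^0$, and hence $b_s\le4b_s^0$.
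\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:ruler}(i) at each scale and add the tables.

For the lower bound, choose a chain $C_j$ attaining $\chi_j$ for each $j$. No group occurs at two scales, so Lemma~\ref{lem:splice} gives one profile $P$ for all these chains. Let $F$ strongly honor all claims, and put $p_t=F_t(P)$. Each of the $\chi_j$ disjoint windows of $C_j$ contains an alternative with $p_t>2^{j-1}$. Therefore
\[
\sum_tp_t=\int_0^\infty|\{t:p_t>s\}|\,ds\ \ge\ \sum_j\int_{2^{j-2}}^{2^{j-1}}\chi_j\,ds=\frac T4 .
\]

If the groups are singletons, each agent has at most one claim in $\bigcup_jC_j$. So all these claims arise together at one profile $P$. The same computation then applies to $p=b\,\varphi(P)$, for any RSCF $\varphi$ that is strongly fair for $\eta_G/b$.
\end{proof}

\section{Special Case with Singleton Groups and a Common Range}\label{sec:single}
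In this section every group is a single agent, represented by her top $\kappa$ alternatives for a common $\kappa$. Group-wise anonymity is then vacuous. Number the agents so that $\eta_1\ge\dots\ge\eta_n$, and put $\eta_i=0$ for $i>n$. Let
\[
h=\lfloor m/\kappa\rfloor,\qquad\sigma_k=\eta_1+\dots+\eta_k,\qquad\sigma_0=0 .
\]
Every window contains exactly one of the \emph{grid points} $\kappa,2\kappa,\dots,h\kappa$. We first show that the two prices coincide here.

\begin{proposition}\label{prop:bench}
For singleton groups represented by their top $\kappa$ alternatives, $b_w=b_s^0=\sigma_h$.
\end{proposition}
\begin{proof}
A chain consists of at most $h$ claims, all of different agents. The first $\min\{h,n\}$ agents have disjoint windows at some profile. Hence $b_w=\sigma_h$ and $b_s^0\ge\sigma_h$.

At any profile, give each grid point the largest quota of an agent whose window contains it, or $0$ if there is none. This serves every agent. Each agent is counted at most once, so the total is at most $\sigma_h$. Any remainder can be placed arbitrarily.
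\end{proof}

An admissible rule has two simple ways to serve an agent. It can put her quota on her peak, or it can put at least her quota on every grid point, which also serves all agents with smaller quotas. When the line is long enough, no admissible rule does better than the best combination of the two.

\begin{theorem}\label{thm:exact}
For singleton groups represented by their top $\kappa$ alternatives,
\[
b_s\le\min_{0\le k\le n}\,(\sigma_k+h\,\eta_{k+1}),
\]
with equality if $m\ge h(\kappa-1)+n$. Under this condition on $m$, a unanimous, strategy-proof and strongly fair RSCF exists if and only if $\sigma_k+h\eta_{k+1}\le1$ for some $k\in\{0,\dots,n\}$.
\end{theorem}
\begin{proof}
\textbf{(Sufficiency:)} The table of mass $1$ with $F(\gamma,t)=\gamma_i$ for $0<t<m$ puts its weight on the peak of agent $i$. Take $\eta_i$ times this table for each $i\le k$, and add $\eta_{k+1}$ times the constant table at each grid point. The sum strongly honors all claims and has mass $\sigma_k+h\eta_{k+1}$.

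\smallskip\noindent\textbf{(Necessity:)} Let $m\ge h(\kappa-1)+n$, and let $F$ be a table of mass $b$ that strongly honors all claims. We build a profile $P$ by visiting the alternatives $1,2,\dots$ in order. At each alternative $t$ we either do nothing or \emph{place} one new agent, giving her the peak $t$ and the window $[t-\kappa+1,t]$. Agents who are never placed get the peak $m$. The weight $p_t=F_t(P)$ is determined by our decisions at $1,\dots,t$. So each decision may depend on the weights of the earlier alternatives.

We play $h$ rounds, each with two stages.
\begin{enumerate}
\item Pass the next $\kappa-1$ alternatives without placing anyone.
\item Call an unplaced agent \emph{eligible} if her quota exceeds the weight of every alternative visited so far in this round. While some agent is eligible, place the eligible agent with the largest index at the next alternative. The round ends when no agent is eligible.
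\end{enumerate}
At most $h(\kappa-1)+n\le m$ alternatives are visited, so all rounds can be completed.

Suppose agent $i$ is placed at $t$. The other $\kappa-1$ alternatives in her window were visited earlier in the same round, so their weights are below $\eta_i$. Since her claim is strongly honored,
\begin{equation}\label{eq:forced}
p_t\ge\eta_i .
\end{equation}
If every agent is placed, this gives $b\ge\sigma_n$, which is the required bound for $k=n$.

Otherwise, let $k+1$ be the smallest index of an agent who is never placed. She is not eligible at the end of any round. So every round contains an alternative of weight at least $\eta_{k+1}$. In each round, \emph{mark} the first such alternative.

None of the agents $1,\dots,k$ is placed at a marked alternative. Indeed, suppose that some agent is placed at one. All earlier weights in that round are below $\eta_{k+1}$, so agent $k+1$ is eligible at that moment. The agent who is placed therefore has an index larger than $k+1$.

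The $h$ marked alternatives and the peaks of agents $1,\dots,k$ are thus all distinct. By \eqref{eq:forced}, $b\ge\sigma_k+h\eta_{k+1}$.
\end{proof}

Some condition on $m$ is needed for equality. For $m=2$, $\kappa=1$ and quotas $(\frac23,\frac13,\frac13)$, weak and strong fairness coincide, so $b_s=1$, while the minimum equals $\frac43$. The next theorem needs no such condition.

\begin{theorem}\label{thm:e}
Fix $h\ge1$. Among all instances with singleton groups represented by their top $\kappa$ alternatives and with $\lfloor m/\kappa\rfloor=h$, the largest value of $b_s/b_s^0=b_s/b_w$ is
\[
\frac1{1-(1-1/h)^h}.
\]
The supremum of these values over $h$ is $e/(e-1)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:exact}, $\eta_{k+1}\ge(b_s-\sigma_k)/h$ for every $k\ge0$. (For $k>n$, this repeats the inequality for $k=n$.) Hence
\[
b_s-\sigma_{k+1}\le(1-1/h)(b_s-\sigma_k).
\]
Iterating gives $\sigma_h\ge(1-(1-1/h)^h)\,b_s$. With Proposition~\ref{prop:bench}, this proves the upper bound and settles $h=1$.

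For $h\ge2$, take $\kappa=h$, $n=2h-1$ and $m=h^2+h-1$. Then $\lfloor m/\kappa\rfloor=h$ and $m=h(\kappa-1)+n$. Let
\[
\eta_i=\frac1h\Bigl(1-\frac1h\Bigr)^{\min\{i,h\}-1}\qquad(1\le i\le n).
\]
For $k\le h$ we have $\sigma_k=1-(1-1/h)^k$, so $\sigma_k+h\eta_{k+1}=1$ for $k<h$. For $h\le k<n$, we have $\sigma_k+h\eta_{k+1}\ge\sigma_{h-1}+h\eta_h=1$. Finally, $\sigma_n=\sigma_{h-1}+h\eta_h=1$. Thus $b_s=1$ by Theorem~\ref{thm:exact}, while $b_s^0=b_w=1-(1-1/h)^h$.

The last assertion holds because $(1-1/h)^h$ increases to $1/e$.
\end{proof}

Up to scaling, the extremal instance for $h=2$ is Example~\ref{eg:intro}. There the difficulty was that the rule could not see an agent's second choice. The same loss occurs for groups whose representatives depend on the peaks alone.

\begin{observation}
Allow groups of any size, with a common range $\kappa$ and the scenario (R1) of \cite{ssrn}. That is, the window of group $q$ starts at its $r_q$-th smallest peak, or at $m-\kappa+1$ if that is smaller. Proposition~\ref{prop:bench} and Theorems~\ref{thm:exact} and~\ref{thm:e} then hold for admissible RSCFs, with $n$ replaced by the number of groups.
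\end{observation}
\begin{proof}
Every interval of length $\kappa$ is a possible window of every group. Each claim has $z_c(x_c-1)<r_q\le z_c(y_c)$, so a group occurs at most once in a chain. For sufficiency, replace $\gamma_i$ by $\one[\gamma_q\ge r_q]$. This table selects the $r_q$-th smallest peak of the group.

For necessity, visit the alternatives from right to left, and give unplaced groups the peak $1$. The weight of $t$ is determined by the decisions at $t,\dots,m$. To place a group at $t\le m-\kappa+1$, give all its members the peak $t$, so that its window is $[t,t+\kappa-1]$. The rest of each proof is unchanged.
\end{proof}

\section{Summary}
We compared the quotas that admissible rules can guarantee under weak and under strong fairness. Over compliant scenarios whose ranges differ by a factor of at most $\rho$, the worst ratio is $(1+o(1))\log_2\rho$. For singleton groups, strategy-proofness costs strong fairness a factor of at most $4$. When all agents are represented by their top $\kappa$ alternatives, the supremum of this cost is $e/(e-1)$, and the attainable quotas have a closed form if $m\ge\lfloor m/\kappa\rfloor(\kappa-1)+n$.

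Three points remain open. We do not know whether the term $\sqrt{\log_2\rho}$ in Theorem~\ref{thm:upper} is needed. For singleton groups with unequal ranges, we have only placed the worst price of strategy-proofness between $e/(e-1)$ and $4$. We also have no exact formula for $b_s$ in the setting of Theorem~\ref{thm:exact} when the condition on $m$ fails.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:splice}}\label{app:splice}
Groups with no claim in the chains get arbitrary preferences. Fix any other group $q$. Its claims all lie in one chain. List them from left to right as $c_1,\dots,c_k$, with windows $[x_j,y_j]$ and counting functions $z_j$. Put $y_0=0$ and $z(0)=0$. For $t\in[1,m]$, define
\[
z(t)=\begin{cases}
z_j(\max\{t,x_j-1\})&\text{if }y_{j-1}\le t<y_j,\\
|N_q|&\text{if }t\ge y_k .
\end{cases}
\]
The windows are disjoint, so $x_j-1\ge y_{j-1}$. Hence
\begin{equation}\label{eq:agree}
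z(t)=z_j(t)\qquad\text{for }x_j-1\le t\le y_j-1 .
\end{equation}
For $j<k$ we have $z(y_j)=z_{j+1}(x_{j+1}-1)$, and $z(y_k)=|N_q|$. The definition of a chain therefore gives
\begin{equation}\label{eq:end}
z(y_j)\ge z_j(y_j)\qquad\text{for }1\le j\le k .
\end{equation}
The function $z$ is nondecreasing on each piece of its definition. By \eqref{eq:agree} and \eqref{eq:end}, it does not decrease from one piece to the next. It runs from $z(0)=0$ to $z(m)=|N_q|$. Choose $P_{N_q}$ so that exactly $z(t)-z(t-1)$ members have peak $t$, for each $t$. Doing this for every such group defines $P$.

Now let $c_j=(q,Q)$, $P'=(Q,P_{N\setminus N_q})$ and $t\in[x_j,y_j]$. By \eqref{eq:agree}, $\alpha(t-1;P)=\alpha(t-1;P')$. By \eqref{eq:agree} and \eqref{eq:end}, $\alpha(t;P)\ge\alpha(t;P')$. Since $F$ is nondecreasing, $F_t(P)\ge F_t(P')$. \qed

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}
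Fix a residue $r$ modulo $M$. For each $k\equiv r\pmod M$, choose a chain $C_k\subseteq E_k$ of total quota $W(E_k)$. Only finitely many of these are nonempty. Go through them in decreasing order of $k$. Keep a claim if its window is disjoint from all windows kept so far, and discard it otherwise.

The kept windows are pairwise disjoint. Two kept claims of the same group have the same quota, so they come from the same chain $C_k$. Hence the kept claims form a chain. By Lemma~\ref{lem:weak}, their total quota $K$ is at most $b_w$.

Charge each discarded claim to a previously kept claim whose window it meets. A kept claim $c\in C_k$ is charged only from the chains $C_{k-jM}$ with $j\ge1$. The windows of such a chain are disjoint and have length at least $\kappa_{\min}$. At most $\rho$ of them lie inside $I_c$, and at most two others meet it. So $c$ is charged for at most $\rho+2\le3\rho$ claims of that chain. Each of them has quota less than
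\[
2^{(k-jM+1)B}\le2^{-(jM-1)B}\eta_c\le\rho^{-1}\,2^{-B}\,2^{-(j-1)}\eta_c ,
\]
because $(jM-1)B\ge(M-1)B+(j-1)$ and $(M-1)B\ge\log_2\rho+B$.

Summing over $j\ge1$, the total quota charged to $c$ is at most $6\cdot2^{-B}\eta_c$. Therefore
\[
\sum_{k\equiv r}W(E_k)\le(1+6\cdot2^{-B})K\le(1+6\cdot2^{-B})\,b_w .
\]
Adding these inequalities over the $M$ residues proves the lemma. \qed

\end{document}
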